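# Shapley Values: Robust Additive Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling PermutationSHAP gives the exact total credit to every group of players that does not interact with the others; sampling KernelSHAP does not. We determine how much of this additive recovery property can be kept when the interaction is weak and the groups are unknown. For $q$ players and a polynomial number $m$ of evaluations, we construct one unbiased estimator that serves all $2^q$ groups. Its mean squared error for a group is at most $q\,\mathrm{polylog}(q)/m$ times the interaction between that group and the rest, up to a polynomially small tolerance. Groups without interaction are recovered exactly. The factor $q$ is necessary even for a single group known in advance. PermutationSHAP has the factor $q^2$, and, up to logarithms, no method that selects its coalitions in advance does better.

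## 1 Introduction

Shapley [21] values are used to explain predictions, to price data and to allocate risk. One often reports the total credit of a group of players, e.g., of all features describing an insured vehicle, or of all data points of one provider; see Lee et al. [11]. This paper studies how accurately such totals can be sampled.

Let $\mathcal Q=\{1,\dots,q\}$ with $q\ge2$, and let $\nu$ be a value function on the coalitions $S\subseteq\mathcal Q$ with $\nu(\emptyset)=0$. We write $\|\nu\|=\max_S|\nu(S)|$, and $x(A)=\sum_{j\in A}x_j$ for $x\in\mathbb R^q$. The Shapley values are

$$
\phi_j=\frac{\nu(\mathcal Q)}q+\sum_{\emptyset\ne S\subsetneq\mathcal Q}\gamma(S)\Big(1_{\{j\in S\}}-\frac{|S|}q\Big)\nu(S),\qquad
\gamma(S)=\frac{(|S|-1)!\,(q-|S|-1)!}{(q-1)!}. \tag{1.1}
$$

An *estimator with budget $m$* is a randomized algorithm that evaluates $\nu$ at most $m$ times and returns $\widehat\phi\in\mathbb R^q$. It is *non-adaptive* if it selects its coalitions without looking at their values. There are two standard non-adaptive estimators.

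**PermutationSHAP.** Let $\Pi\in\mathbb R^q$ be the vector of marginal contributions along a uniformly random ordering of the players. It has mean $\phi$, and Castro et al. [4] average independent copies of it. Budget $m$ pays for $\lfloor m/q\rfloor$ copies.

**KernelSHAP.** The vector $\phi$ minimizes $\sum_{\emptyset\ne S\subsetneq\mathcal Q}\gamma(S)(\nu(S)-x(S))^2$ subject to $x(\mathcal Q)=\nu(\mathcal Q)$. Denote the minimum by $\mathrm{Res}(\nu)$. Lundberg–Lee [14] and Covert–Lee [5] solve a sampled version of this regression. With the leverage score sampling of Musco–Witter [16], the squared error $\|\widehat\phi-\phi\|_2^2$ is of order at most $q\,\mathrm{Res}(\nu)/m$.

Mayer–Wüthrich [15] compare the two methods. Per evaluation, their experiment favors KernelSHAP. On the other hand, they prove that PermutationSHAP has the *additive recovery property*: if $\nu(S)=\nu(S\cap A)+\nu(S\setminus A)$ for all $S$, then $\widehat\phi(A)=\phi(A)$ on every run, although the method does not know $A$. KernelSHAP lacks this property.

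Fitted models are rarely exactly additive. This raises the question whether the error for each group can be made proportional to its interaction with the rest, at the rate $q/m$ of the regression methods. A bound of this kind would contain the advantages of both methods.

**Contributions.**

1. We bound the covariance matrix of PermutationSHAP from below by a graph Laplacian of the interactions. This gives a dimension-free converse of additive recovery, and it supports the proposal in [15] to read interaction clusters off this matrix (Proposition 2.1).
2. Our main result answers the above question affirmatively, up to logarithmic factors and for polynomial budgets (Theorem 3.1). It makes no assumption on the order, sparsity or smoothness of the interactions.
3. We prove that this rate is optimal, and that every non-adaptive estimator misses it by a factor of almost $q$ (Proposition 3.3).

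We add two remarks on earlier work. First, recent progress has concerned exactness for low interaction orders and better surrogate models; see Fumagalli et al. [8, 9], Uribarri–Matakos [22] and Witter et al. [23]. These estimators are non-adaptive, so our lower bound applies to them. Liu et al. [12] and Rundel et al. [20] adapt the sampling to targets fixed in advance, and Lee et al. [11] estimate one given group under a stability assumption. Hooker [10] and Bogdanov–Wang [2] learn additive structure, but do not estimate Shapley values. We know of no earlier bound of the form of Theorem 3.1.

Second, our construction borrows several tools. Approximating all cuts by a mixture of hierarchies, through a duality with metrics, is the idea of Räcke [19]. We use the random partitions of Calinescu et al. [3] and Fakcharoenphol et al. [7], and the squared Euclidean metrics of Arora et al. [1]. Our sampling design is a matching vector family, as used for locally decodable codes; see Dvir et al. [6]. Estimating interaction strength from mixed differences follows Liu–Owen [13].

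**Organization.** Section 2 defines the interaction between groups and analyzes PermutationSHAP. Section 3 states the main theorem and the lower bounds. Section 4 constructs the estimator, and Section 5 concludes. The proofs are in the appendix.

## 2 Sampling PermutationSHAP under weak interactions

### 2.1 Interaction between groups

Under $\mathbb E_t$, each player belongs to $S$ independently with probability $t$. Set $\sigma_t^2=t(1-t)$ and $y_T=\prod_{j\in T}(1_{\{j\in S\}}-t)$. Let $\Delta_j\nu(S)=\nu(S\cup\{j\})-\nu(S\setminus\{j\})$, let $\Delta_T=\prod_{j\in T}\Delta_j$, and put $F_T(t)=\mathbb E_t[\Delta_T\nu]$. This is a polynomial of degree at most $q-|T|$. Writing $T+j$ for $T\cup\{j\}$, we have

$$
\nu=\sum_TF_T(t)\,y_T,\qquad F_T'=\sum_{j\notin T}F_{T+j},\qquad \phi_j=\int_0^1F_{\{j\}}(t)\,dt. \tag{2.1}
$$

The last identity is due to Owen [18]. The $y_T$ are orthogonal under $\mathbb E_t$, with $\mathbb E_t[y_T^2]=\sigma_t^{2|T|}$.

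For $|T|\ge2$ and for a partition $\mathcal P$ of $\mathcal Q$, define

$$
w_T=\int_0^1F_T(t)^2\sigma_t^{2|T|-2}\,dt,\qquad
h(\mathcal P)=\sum_{T\text{ not contained in a block of }\mathcal P}w_T .
$$

The *interaction between $A$ and the rest* is $h(A)=h(\{A,\mathcal Q\setminus A\})$. It vanishes if and only if $\nu(S)=\nu(S\cap A)+\nu(S\setminus A)$ for all $S$.

This quantity is a squared distance from additivity. Call $g$ *$\mathcal P$-additive* if $g(S)=\sum_{B\in\mathcal P}g_B(S\cap B)$. By orthogonality, $h(\mathcal P)=\int_0^1\min_g\mathbb E_t[(\nu-g)^2]\,\sigma_t^{-2}dt$, with the minimum taken over such $g$. Hence, every $\mathcal P$-additive $g$ that agrees with $\nu$ at $\emptyset$ and $\mathcal Q$ satisfies

$$
h(\mathcal P)\le\sum_{\emptyset\ne S\subsetneq\mathcal Q}\gamma(S)\,(\nu(S)-g(S))^2. \tag{2.2}
$$

In particular, $h(\mathcal P)\le\mathrm{Res}(\nu)$. Orthogonality also gives

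$$
\sum_{T\ni i,j}w_T=\int_0^1\sigma_t^2\,\mathbb E_t[(\Delta_i\Delta_j\nu)^2]\,dt\quad(i\ne j),\qquad\text{so that}\quad h(\mathcal P)\le2q^2\|\nu\|^2. \tag{2.3}
$$

### 2.2 The covariance matrix

Let $\Sigma$ be the covariance matrix of $\Pi$. For $c\in\mathbb R^q$, let $\bar c_T$ be the average of $c$ over $T$.

**Proposition 2.1.** *For every $\nu$ and $c$,*

$$
c^\top\Sigma c\ \ge\ \sum_{|T|\ge2}w_T\sum_{j\in T}(c_j-\bar c_T)^2 .
$$

*Moreover, every group $A$ satisfies $\ \tfrac12h(A)\le\mathrm{Var}(\Pi(A))\le3q\,h(A)$.*

The right-hand side of the display is the Laplacian form of the graph with edge weights $\sum_{T\ni i,j}w_T/|T|$. Thus, a group whose credit varies little between permutations is close to being an additive component. For $m\ge q$, the mean squared error of PermutationSHAP for $A$ lies between $q\,h(A)/(2m)$ and $6q^2h(A)/m$.

**Remark 2.2 (paired sampling).** Pairing each ordering with its reverse amounts to replacing $\nu$ by
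$$\nu^\circ(S)=\tfrac12\big(\nu(S)+\nu(\mathcal Q)-\nu(\mathcal Q\setminus S)\big).$$
The covariance matrix in [15] is that of $\nu^\circ$. For $T\ne\emptyset$, this game has coefficients $\frac12(F_T(t)-(-1)^{|T|}F_T(1-t))$. It therefore has the same Shapley values, and none of its weights $w_T$ is larger. If $\nu$ has interactions of order at most two, all weights of $\nu^\circ$ vanish. ∎

## 3 Robust additive recovery

Fix an integer $K\ge3$. We say that an estimator with budget $m$ has *recovery factor* $\alpha$ if

$$
m\;\mathbb E\Big[\big(\widehat\phi(A)-\phi(A)\big)^2\Big]\ \le\ \alpha\,h(A)+q^{-K}\|\nu\|^2
\qquad\text{for all $\nu$ and all }A\subseteq\mathcal Q. \tag{3.1}
$$

The estimator is not told $A$. By Proposition 2.1, PermutationSHAP has recovery factor $6q^2$.

**Theorem 3.1.** *For every $K$ there is a constant $C$ such that, for all $q\ge2$ and $m\ge q^C$, there is an estimator with budget $m$ and the following properties.*

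1. *It is unbiased for every $\nu$.*
2. *It has recovery factor $\alpha=C\,q\,(\log q)^{21}$.*
3. *On every run, $\widehat\phi(A)=\phi(A)$ for all $A$ with $h(A)=0$.*

**Corollary 3.2.** *This estimator satisfies the following for every $\nu$.*

*(a) For every group, its mean squared error is at most $2C(\log q)^{21}$ times that of PermutationSHAP with the same budget, plus $q^{-K}\|\nu\|^2/m$.*

*(b) For every partition $\mathcal P$,*
$$m\sum_{B\in\mathcal P}\mathbb E\big[(\widehat\phi(B)-\phi(B))^2\big]\le4\alpha\,h(\mathcal P)+4q^{-K}\|\nu\|^2 .$$
*In particular, $m\,\mathbb E\|\widehat\phi-\phi\|_2^2\le4\alpha\,\mathrm{Res}(\nu)+4q^{-K}\|\nu\|^2$.*

*(c) Applied to $\nu^\circ$, at twice the cost plus one evaluation, it is also exact whenever $\nu$ has interactions of order at most two.*

The next result shows that the power of $q$ is optimal, that adaptivity is needed, and that the budget has to be superlinear.

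**Proposition 3.3.** *There is an absolute constant $c>0$ such that the following holds for $q\ge1/c$ and $q\le m\le e^{cq}$. Suppose that an estimator with budget $m$, possibly biased and non-linear, has recovery factor $\alpha$.*

*(a) We have $\alpha\ge cq$. This holds even if (3.1) is required only for one known group of size $\lfloor q/2\rfloor$.*

*(b) If the estimator is non-adaptive, then $\alpha\ge c\,q^2/(\log m)^2$.*

*(c) If $m\le q^{3/2}$, then $\alpha\ge c\,q^4/m^2$.*

**Example 3.4 (two weakly coupled clusters).** Let $|A|=q/2$ and
$$\nu(S)=\nu_1(S\cap A)+\nu_2(S\setminus A)+\delta\,\eta(S),$$
where $|\eta|\le1$ and $\eta(\emptyset)=\eta(\mathcal Q)=0$. By (2.2), $h(A)=O(\delta^2\log q)$.

The KernelSHAP error for $A$ need not tend to zero with $\delta$, because that method fails additive recovery. If the remaining values of $\eta$ are independent random signs, each change between $A$ and its complement along an ordering adds $\delta^2$ to the mean squared error of $\Pi(A)$. PermutationSHAP then has mean squared error of order $\delta^2q^2/m$. Theorem 3.1 gives $\delta^2q\,\mathrm{polylog}(q)/m$ plus the tolerance, however complicated $\nu_1$ and $\nu_2$ are. ∎

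## 4 Construction of the estimator

We first treat a given partition, then a given metric on the players, and finally we let the data choose the metric. Write $\lambda=\log q$. Constants $C$ depend only on $K$ and may change from line to line. We may assume that $q$ is large, since otherwise the budget $q^C$ covers all coalitions.

### 4.1 A given partition

**Lemma 4.1.** *For every $K$ and all large $q$ there is an integer $M\in[q^3,q^C]$ with the following property. For every partition $\mathcal P=\{B_1,\dots,B_k\}$, at most $M$ evaluations give unbiased estimates $\widehat\Phi_i$ of $\phi(B_i)$ with $|\widehat\Phi_i|\le q^C\|\nu\|$. For every $\nu$ there are $D_1,\dots,D_k\ge0$ such that*

$$
\mathrm{Var}\Big(\sum_ia_i\widehat\Phi_i\Big)\le\sum_ia_i^2D_i\quad\text{for all }a\in\mathbb R^k,\qquad
M\sum_iD_i\le Cq\lambda^{18}h(\mathcal P)+q^{-K}\|\nu\|^2 .
$$

The difficulty is that every evaluation has to serve all blocks, while the variation of $\nu$ inside the blocks has to cancel. The design in Step 2 cancels the other blocks. The matching in Step 3 and the pilot in Step 4 cancel the block's own variation.

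Set $b_i=|B_i|$, $L=\lceil\lambda^2\rceil$ and $\omega=q^{-2K-8}$.

**Step 1: quadrature.** Take the $q$-point Gauss–Legendre rule on $[0,1]$. For each node $t$ with weight $g$, split $g/\sigma_t^2$ into equal pieces lying in $[\omega/2,\omega]$. Listing all pieces gives *batches* $(t_r,\omega_r)$, $1\le r\le R$, such that

$$
\sum_r\omega_r\sigma_{t_r}^2f(t_r)=\int_0^1f(t)\,dt\qquad\text{for polynomials $f$ of degree less than }2q. \tag{4.1}
$$

Write $\mathbb E_r=\mathbb E_{t_r}$ and $s_{ir}=|S\cap B_i|-b_it_r$. By (2.1) and (4.1),
$$\phi(B_i)=\sum_r\omega_r\mathbb E_r[\nu\,s_{ir}].$$
Let $\zeta_{ir}$ be $s_{ir}1_{\{|s_{ir}|\le\lambda\sqrt{b_i}\}}$ minus its mean under $\mathbb E_r$. Put $\kappa_i=4\lambda\omega\sqrt{b_i}$ and $f_{ir}=\omega_r\zeta_{ir}/\kappa_i$. Then $f_{ir}$ is a centered function of $|S\cap B_i|$ with $|f_{ir}|\le1/2$.

**Step 2: design.** Let $d$ be the least integer with $d^d\ge q$, and let $p$ be the power of two in $(d^3,2d^3]$. Choose distinct $x_1,\dots,x_k\in\{1,\dots,d\}^d$. In $\mathbb Z_p^{d+2}$, a set of $N=p^{d+2}$ points, define

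$$
u_i=(|x_i|^2,\,x_i,\,1),\qquad v_i=(1,\,-2x_i,\,|x_i|^2).
$$

An *$i$-line* is a coset of the subgroup generated by $v_i$. It has $p$ points. Let $\chi$ equal $+1$ on $\{0,\dots,p/2-1\}$ and $-1$ on the rest of $\mathbb Z_p$. Draw independent uniform signs $\varepsilon_i$, and set $c_i(z)=\varepsilon_i\chi(\langle u_i,z\rangle)$.

We have $\langle u_i,v_{i'}\rangle=|x_i-x_{i'}|^2$, which vanishes in $\mathbb Z_p$ only for $i=i'$. Every non-zero element of $\mathbb Z_p$ has $p/2$ as a multiple, and adding $p/2$ flips $\chi$. Therefore,

$$
c_i\text{ is constant on $i$-lines, and it sums to zero on every $i'$-line with }i'\ne i. \tag{4.2}
$$

Exactly half of the $i$-lines have $c_i=+1$, because $u_i$ has a coordinate equal to one.

**Step 3: a run of amplitude $\theta\in(0,1]$.** Given the signs, do the following independently for each block $i$.

- For every batch $r$ and every $i$-line, independently draw a size $s$ from the $\mathrm{Bin}(b_i,t_r)$ distribution reweighted by $1+\theta\,c\,f_{ir}(s)$. Here $c$ is the value of $c_i$ on the line.
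- For each $s$, match as many positive as possible with negative lines among those that drew $s$. The matching follows a fixed rule and pools all batches.
- Give every matched pair, and every unmatched line, an independent uniform subset of $B_i$ of the drawn size.

Let $S_{rz}$ be the union of the subsets given to the $k$ lines through $z$ in batch $r$. Evaluate all $\nu(S_{rz})$.

**Step 4: estimate.** An independent pilot estimates $\mathbb E_r[\nu\mid|S\cap B_i|=s]$ by an average $\widehat G_{ir}(s)$ of $1/\omega$ evaluations. Batches with the same node share their pilot. Set

$$
Y_i(\theta)=\frac{\kappa_i}{\theta N}\sum_{r,z}c_i(z)\Big(\nu(S_{rz})-\widehat G_{ir}(|S_{rz}\cap B_i|)\Big).
$$

Perform $L$ conditionally independent runs with the same signs and with amplitudes $\theta_l=l^2/L^2$. Extrapolate them to amplitude zero with the Lagrange (Richardson) weights

$$
\beta_l=\frac{2(-1)^{l+1}(L!)^2}{(L-l)!\,(L+l)!},\qquad |\beta_l|\le2,\qquad \sum_{l=1}^L\beta_l\theta_l^n=1_{\{n=0\}}\quad(0\le n<L). \tag{4.3}
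$$

The estimate is

$$
\widehat\Phi_i=\sum_l\beta_lY_i(\theta_l)+\sum_r\omega_r\mathbb E_r[\zeta_{ir}\widehat G_{ir}]+\widehat\tau_i .
$$

The last term corrects for the truncation. Write $\sum_r\omega_r\mathbb E_r[\nu\,(s_{ir}-\zeta_{ir})]=\sum_S\tau_i(S)\nu(S)$. Draw one coalition $S$ with probability proportional to $|\tau_i(S)|$, and let $\widehat\tau_i=\|\tau_i\|_1\,\mathrm{sign}(\tau_i(S))\,\nu(S)$. If $\tau_i=0$, let $\widehat\tau_i=0$.

### 4.2 A given metric

For a symmetric $q\times q$ matrix $X$, set $d_X(i,j)=X_{ii}+X_{jj}-2X_{ij}$. Let $\mathcal X$ be the set of positive semi-definite $X$ with $X_{ii}\le1$ for which $d_X$ is at most one and satisfies the triangle inequality. This set is convex and compact, it has Frobenius diameter at most $2q$, and it contains $\mathbf 1_A\mathbf 1_A^\top$ for every $A$. Define

$$W(X)=\sum_Tw_T\,\mathrm{diam}_{d_X}(T).$$

**Lemma 4.2.** *For every $X\in\mathcal X$, at most $C\lambda M$ evaluations give an unbiased estimate $Y$ of $\phi$ with $\|Y\|_2\le q^C\|\nu\|$ and*

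$$
M\,\mathbb E\big[(Y-\phi)^\top X(Y-\phi)\big]\le\alpha_0W(X)+3q^{-K}\|\nu\|^2,\qquad\alpha_0=Cq\lambda^{20}.
$$

The proof applies Lemma 4.1 to each level of a random hierarchy of partitions.

### 4.3 Unknown groups

We cannot estimate $h(A)$ separately for all groups. Instead, we use a weighted graph that accounts for $W(X)$ and whose cuts never exceed $h$.

**Lemma 4.3.** *For every $X\in\mathcal X$ there are weights $H_{ij}\ge0$, $i<j$, with*

$$
\sum_{i<j}H_{ij}\,d_X(i,j)\ge\tfrac12W(X),\qquad
\sum_{i<j\text{ separated by }A}H_{ij}\le h(A)\quad\text{for all }A .
$$

*Each $H_{ij}$ has an unbiased estimate $\widehat H_{ij}$ that uses eight evaluations and is bounded by $4\|\nu\|^2$.*

The estimator works in rounds and starts from $X_1=0$. In round $n$, it applies Lemma 4.2 to $X_n$ twice, independently, which gives $Y_n$ and $Y_n'$. It also draws the estimates of Lemma 4.3 for $X_n$, and forms the linear function

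$$
g_n(X)=\tfrac12(Y_n-Y_n')^\top X(Y_n-Y_n')-\frac{2\alpha_0}M\sum_{i<j}\widehat H_{ij}\,d_X(i,j). \tag{4.4}
$$

A projected gradient ascent step on $g_n$ gives $X_{n+1}\in\mathcal X$. This moves the metric towards the groups whose error is currently too large for their interaction. The output is the average of the $Y_n$, followed by a small correction that makes additive recovery exact. The step sizes and the correction are specified in the proof of Theorem 3.1.

## 5 Conclusions

The additive recovery of PermutationSHAP and the error rate of the regression methods are, up to logarithms, two cases of the single inequality (3.1). At sufficiently large polynomial budgets, the best recovery factor is $q$ for adaptive estimators and $q^2$ for non-adaptive ones, again up to logarithms. Thus, PermutationSHAP is essentially the best non-adaptive method for this criterion, and adaptivity gains a further factor of $q$. Not knowing the groups costs only logarithmic factors.

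Our result concerns the number of evaluations. The exponents $21$ and $C$ are large and have not been optimized, and we do not propose the construction for practical use in its present form. The smallest budget at which a recovery factor $q\,\mathrm{polylog}(q)$ is attainable remains open. By Proposition 3.3, it is at least $q^{3/2}/\mathrm{polylog}(q)$.

## References

[1] Arora, S., Rao, S., Vazirani, U. (2009). Expander flows, geometric embeddings and graph partitioning. *J. ACM* 56.

[2] Bogdanov, A., Wang, B. (2020). Learning and testing variable partitions. *ITCS*.

[3] Calinescu, G., Karloff, H., Rabani, Y. (2005). Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* 34.

[4] Castro, J., Gómez, D., Tejada, J. (2009). Polynomial calculation of the Shapley value based on sampling. *Comput. Oper. Res.* 36.

[5] Covert, I., Lee, S.-I. (2021). Improving KernelSHAP: practical Shapley value estimation using linear regression. *AISTATS*.

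[6] Dvir, Z., Gopalan, P., Yekhanin, S. (2011). Matching vector codes. *SIAM J. Comput.* 40.

[7] Fakcharoenphol, J., Rao, S., Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.* 69.

[8] Fumagalli, F., Butler, L., Kang, J.S., Ramchandran, K., Witter, R.T. (2026). An odd estimator for Shapley values. arXiv:2602.01399.

[9] Fumagalli, F., Witter, R.T., Musco, C. (2026). PolySHAP: extending KernelSHAP with interaction-informed polynomial regression. arXiv:2601.18608.

[10] Hooker, G. (2004). Discovering additive structure in black box functions. *KDD*.

[11] Lee, K., Liu, Z., Tang, W., Zhang, Y. (2025). Faithful group Shapley value. arXiv:2505.19013.

[12] Liu, Z., Lee, K., Zhang, Y., Tang, W. (2026). First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827.

[13] Liu, R., Owen, A.B. (2006). Estimating mean dimensionality of analysis of variance decompositions. *J. Amer. Statist. Assoc.* 101.

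[14] Lundberg, S.M., Lee, S.-I. (2017). A unified approach to interpreting model predictions. *NeurIPS*.

[15] Mayer, M., Wüthrich, M.V. (2025). Shapley values: paired-sampling approximations. arXiv:2508.12947.

[16] Musco, C., Witter, R.T. (2025). Provably accurate Shapley value estimation via leverage score sampling. *ICLR*.

[17] Orabona, F. (2019). A modern introduction to online learning. arXiv:1912.13213.

[18] Owen, G. (1972). Multilinear extensions of games. *Management Science* 18.

[19] Räcke, H. (2008). Optimal hierarchical decompositions for congestion minimization in networks. *STOC*.

[20] Rundel, D., Fumagalli, F., Muschalik, M., Bischl, B., Feurer, M. (2026). ShaplEIG: Bayesian experimental design for Shapley value estimation. arXiv:2606.02247.

[21] Shapley, L.S. (1953). A value for $n$-person games. *Contributions to the Theory of Games II*.

[22] Uribarri, G., Matakos, A. (2026). The price of exact Shapley values: lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325.

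[23] Witter, R.T., Liu, Y., Musco, C. (2025). Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values. arXiv:2506.11849.

## A Proofs

**Proof of Proposition 2.1.** Generate the ordering by independent uniform arrival times $U_j$. Let $S_t=\{j:U_j\le t\}$ and $y_j(t)=1_{\{U_j\le t\}}-t$. Then
$$\Pi_j=\int_0^1\Delta_j\nu(S_t)\,(dy_j+dt),\qquad \Delta_j\nu=\sum_{T\ni j}F_T\,y_{T\setminus\{j\}}.$$
For $j\in T$, set $I_{T,j}=\int_0^1F_T\,y_{T\setminus\{j\}}\,dy_j$. For $T\ne\emptyset$, the process $y_T$ vanishes at $t=0$ and $t=1$. Integration by parts therefore gives $\sum_{j\in T}I_{T,j}=-\int_0^1F_T'\,y_T\,dt$. Using (2.1), we obtain $c^\top(\Pi-\phi)=\sum_{T\ne\emptyset}(Z_T+Z_T')$, where

$$
Z_T=\sum_{j\in T}(c_j-\bar c_T)I_{T,j},\qquad Z_T'=\int_0^1r_T\,y_T\,dt,\qquad r_T=\sum_{j\notin T}(c_j-\bar c_T)F_{T+j}.
$$

Both $Z_T$ and $Z'_T$ depend only on $(U_j)_{j\in T}$ and are centered in each of these variables. Terms with different $T$ are thus orthogonal. By exchangeability, $\mathbb E[I_{T,j}Z_T']$ is the same for all $j\in T$, so $\mathbb E[Z_TZ_T']=0$. Hence,
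$$c^\top\Sigma c=\sum_T\mathbb E[Z_T^2]+\sum_T\mathbb E[Z_T'^2].$$

The compensated arrival processes $dm_j=dy_j+y_j(1-t)^{-1}dt$ are independent martingales with $\mathbb E[d\langle m_j\rangle]=dt$. We may replace $dy_j$ by $dm_j$ in $Z_T$, because the coefficients $c_j-\bar c_T$ sum to zero. The Itô isometry gives
$$\mathbb E[Z_T^2]=w_T\sum_{j\in T}(c_j-\bar c_T)^2\qquad(|T|\ge2),$$
and $Z_T=0$ for $|T|=1$. This proves the first claim. For $c=\mathbf 1_A$, the last sum lies in $[1/2,q/4]$ if $A$ splits $T$, and it vanishes otherwise.

It remains to bound the second sum. For $s\le t$, we have $\mathbb E[y_j(s)y_j(t)]=s(1-t)\le\sigma_s\sigma_te^{-2(t-s)}$, because the logit function has derivative at least $4$. Schur's test and the Cauchy–Schwarz inequality give

$$
\mathbb E[Z_T'^2]\le\frac1{|T|}\int_0^1r_T^2\,\sigma_t^{2|T|}dt\le\frac q{|T|}\sum_{j\notin T}(c_j-\bar c_T)^2\,w_{T+j}.
$$

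For $c=\mathbf 1_A$, only sets $T'=T+j$ that are split by $A$ contribute. Each has total coefficient at most $q|T'|/(|T'|-1)\le2q$. Thus, $\mathrm{Var}(\Pi(A))\le(q/4+2q)\,h(A)$. □

In the proofs of Lemmas 4.1–4.3 and Theorem 3.1, all procedures are scale equivariant, and we normalize $\|\nu\|=1$.

**Proof of Lemma 4.1.** We call a quantity *negligible* if it is $O(q^{-a})$ for every fixed $a$.

*Cost.* Let $P_n$ be the Legendre polynomials. The weight $g$ of a node $t$ satisfies $1/g=\sum_{n<q}(2n+1)P_n(1-2t)^2\le q^2$. So $g\ge\omega$, and the splitting in Step 1 is possible.

The polynomial $(1-P_q(1-2t))/t$ equals $1/t$ at the nodes, and it is bounded by $\min\{2/t,\,q(q+1)\}$ on $[0,1]$. Integrating it, and using the symmetry of the rule, gives $4\le\sum_r\omega_r\le C\lambda$. Hence, $1/\omega\le R\le C\lambda/\omega$.

Minimality of $d$ gives $d^d\le edq$ and $d=o(\lambda)$. Therefore, $p\le2\lambda^3$ and $q^3\le N\le q^4$. The runs cost $LRN$ evaluations, the pilot at most $2q^2/\omega$, and the corrections at most $q$. We take $M=3LRN$. The bound $|\widehat\Phi_i|\le q^C$ is immediate from Step 4.

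Put $\Theta=\sum_l\beta_l^2/\theta_l^2\le5L^4$ and $u=\Theta p\lambda^2\omega/N$. Then

$$
Mu\le C\lambda^{16},\qquad \Theta\,\kappa_i^2\,p/N=16\,b_i\,u\,\omega. \tag{A.1}
$$

By Hoeffding's inequality, $\mathbb E_r|s_{ir}-\zeta_{ir}|\le4qe^{-2\lambda^2}$. So $\widehat\tau_i$ is negligible.

*Decomposition.* For $U\subseteq B_i$, let $G_i(t,U)=\mathbb E_t[\nu\mid S\cap B_i=U]$. Let $\bar G_i(t,s)$ be its average over $|U|=s$, and set $G_i^\circ(t,U)=G_i(t,U)-\bar G_i(t,|U|)$. Then

$$
\nu(S)=\sum_iG_i(t,S\cap B_i)-(k-1)\mathbb E_t[\nu]+\rho_t(S),
$$

where $\rho_t$ collects the terms of (2.1) whose $T$ is not contained in a block. We have $|\rho_t|\le2q$, and (4.1) gives $\sum_r\omega_r\mathbb E_r[\rho_{t_r}^2]=h(\mathcal P)$.

By (4.2), all $G_{i'}$ with $i'\ne i$ cancel identically in $Y_i(\theta)$, and so does the constant. Three parts remain. They come from $\bar G_i-\widehat G_{ir}$, from $G_i^\circ$ and from $\rho$. We bound their variances separately, which costs a constant factor.

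Given the signs, the sets $S_{rz}\cap B_i$, $1\le i\le k$, are independent, with densities $1+\theta c_i(z)f_{ir}$ relative to their laws under $\mathbb E_r$. After averaging over the signs, $S_{rz}$ therefore has the law of $S$ under $\mathbb E_r$.

*First part.* Condition on the signs and the pilot. Half of the $i$-lines have each sign, so this part has conditional mean $\sum_r\omega_r\mathbb E_r[\zeta_{ir}(\bar G_i-\widehat G_{ir})]$. Adding the second term of $\widehat\Phi_i$ gives the constant $\sum_r\omega_r\mathbb E_r[\zeta_{ir}\nu]$. Adding $\mathbb E[\widehat\tau_i]$ then gives $\phi(B_i)$. We show below that the other two parts have mean zero, so $\widehat\Phi_i$ is unbiased.

The sizes are conditionally independent across blocks, lines, batches and runs. Each pilot value has mean squared error at most $\omega$. The first parts, including the added term, are thus uncorrelated across blocks, with variances at most

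$$
\Theta\Big(\frac{\kappa_ip}N\Big)^2\,\frac{RN}p\,\omega\ \le\ C\,u\,b_i\,\lambda\omega. \tag{A.2}
$$

*Second part.* Given signs and sizes, this part is centered and independent across blocks and runs. For $0<|U|<b_i$, let $\psi_i(U)$ be the mean of $t\mapsto G_i^\circ(t,U)$ under the $\mathrm{Beta}(|U|,b_i-|U|)$ distribution, and set $e_i(t,U)=G_i^\circ(t,U)-\psi_i(U)$. For $U\in\{\emptyset,B_i\}$ we have $G_i^\circ=0$, and we set $e_i=0$.

The $\mathrm{Beta}(a,b)$ distribution satisfies the Poincaré inequality $\mathrm{Var}(f)\le\mathbb E[\sigma_t^2f'(t)^2]/(a+b)$. Indeed, its Jacobi operator has the eigenvalues $n(n+a+b-1)$, $n\ge0$. Our Beta density is proportional to $t^{|U|}(1-t)^{b_i-|U|}/\sigma_t^2$. Summing over $U$ and using (4.1), we get

$$
\mathcal E_i:=\sum_r\omega_r\mathbb E_r[e_i^2]=\int_0^1\frac{\mathbb E_t[e_i^2]}{\sigma_t^2}\,dt
\le\frac1{b_i}\int_0^1\mathbb E_t[(\partial_tG_i^\circ)^2]\,dt\le\frac1{b_i}\int_0^1\mathrm{Var}_t(\partial_tG_i)\,dt .
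$$

The last step holds because $\partial_tG_i^\circ$ is $\partial_tG_i$ minus its conditional mean given $|U|$.

For fixed $U$, the function $G_i$ depends on $t$ only through the players outside $B_i$. This gives $\partial_tG_i=\sum_{T\subseteq B_i}y_T\sum_{j\notin B_i}F_{T+j}$. By Cauchy–Schwarz,

$$
\sum_ib_i\mathcal E_i\le q\sum_i\ \sum_{\emptyset\ne T\subseteq B_i}\ \sum_{j\notin B_i}w_{T+j}\le2q\,h(\mathcal P), \tag{A.3}
$$

since each set $T+j$ occurs at most twice.

A matched pair from batches $r$ and $r'$ contributes $\kappa_ip/(\theta N)$ times
$$G_i^\circ(t_r,U)-G_i^\circ(t_{r'},U)=e_i(t_r,U)-e_i(t_{r'},U).$$
The expected squares of these differences sum to at most $2(N/p)\sum_r\mathbb E_r[e_i^2]\le4N\mathcal E_i/(p\omega)$.

Unmatched lines matter only for sizes $0<s<b_i$, and they have $|G_i^\circ|\le2$. Their number is the absolute difference between the numbers of positive and negative lines of size $s$. This difference has variance at most $RN$. Its mean is
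$$\frac{N\theta}{p\kappa_i}\sum_r\omega_r\,\mu_{t_r}(s)\,\zeta_{ir}(s),$$
where $\mu_t$ is the $\mathrm{Bin}(b_i,t)$ distribution. Replacing $\zeta_{ir}(s)$ by $s-b_it_r$ changes the mean negligibly. By (4.1), it turns the sum into $\int_0^1\partial_t\mu_t(s)\,dt=0$. So the expected number of relevant unmatched lines is at most $2q\sqrt{RN}$. The second part for block $i$ therefore has variance at most

$$
\Theta\Big(\frac{\kappa_ip}N\Big)^2\Big(\frac{4N\mathcal E_i}{p\omega}+8q\sqrt{RN}\Big)\le C\,u\,b_i\big(\mathcal E_i+pq\sqrt{\lambda\omega}\big). \tag{A.4}
$$

*Third part.* Fix $a\in\mathbb R^k$. Set $V(z)=\sum_ia_i\kappa_ic_i(z)$ and $v=\sum_ia_i^2\kappa_i^2$. We have to bound $\sum_l\beta_lZ(\theta_l)$, where

$$
Z(\theta)=\frac1{\theta N}\sum_{r,z}V(z)\,\rho_{t_r}(S_{rz}).
$$

We use the following fact. If each of a family of independent variables enters at most $n$ of the functions $g_1,g_2,\dots$, then $\mathrm{Var}(\sum g_j)\le n\sum\mathrm{Var}(g_j)$. It follows from Cauchy–Schwarz, because each non-constant Hoeffding component occurs in at most $n$ of the functions.

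Condition on the signs. Given the sizes, each random subset enters at most $2p$ summands of $Z(\theta)$. The conditional mean of a summand given the sizes depends only on the sizes of the lines through its point, and each size enters $p$ of these means. Applying the fact twice, with the law of total variance, gives

$$
\mathrm{Var}(Z(\theta)\mid\varepsilon)\le\frac{2p}{\theta^2N^2}\sum_{r,z}V(z)^2\,\mathbb E\big[\rho_{t_r}(S_{rz})^2\mid\varepsilon\big].
$$

We always have $V(z)^2\le qv$. By Hoeffding's inequality, $V(z)^2\le\lambda^2v$ except with probability $2e^{-\lambda^2/2}$. Using the unconditional law of $S_{rz}$, the bound $\omega_r\ge\omega/2$ and (A.1), we obtain

$$
\mathbb E\,\mathrm{Var}\Big(\sum_l\beta_lZ(\theta_l)\,\Big|\,\varepsilon\Big)\le\sum_ia_i^2\big(C\,u\,b_i\,\lambda^2h(\mathcal P)+\text{negligible}\big). \tag{A.5}
$$

It remains to treat the conditional mean. For a set $J$ of block indices, write $c_J=\prod_{i\in J}c_i$ and $f_{Jr}=\prod_{i\in J}f_{ir}$. Since $\rho_t$ is orthogonal to all functions of a single block,

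$$
\mathbb E[\rho_{t_r}(S_{rz})\mid\varepsilon]=\sum_{|J|\ge2}\theta^{|J|}c_J(z)\,\mathbb E_r[\rho_{t_r}f_{Jr}].
$$

For fixed $z$, the $c_J(z)$ are orthonormal functions of the signs. In particular, $\mathbb E[Z(\theta)]=0$. By (4.3), the extrapolation removes all terms with $2\le|J|\le L$, so

$$
\sum_l\beta_l\,\mathbb E[Z(\theta_l)\mid\varepsilon]=\frac1N\sum_{r,z}V(z)\sum_{|J|>L}\Big(\sum_l\beta_l\theta_l^{|J|-1}\Big)c_J(z)\,\mathbb E_r[\rho_{t_r}f_{Jr}].
$$

The $f_{Jr}$ are orthogonal under $\mathbb E_r$, with norms at most $2^{-|J|}$. By Bessel's inequality, the sum over $J$ has second moment at most $(2L)^2\,4^{-L}(2q)^2$. The whole expression thus has second moment at most $\sum_ia_i^2$ times a negligible quantity.

*Conclusion.* By (A.2), (A.4) and (A.5), we may take
$$D_i=C\,u\,b_i\big(\mathcal E_i+\lambda^2h(\mathcal P)+pq\sqrt{\lambda\omega}\big)+\text{negligible}.$$
The claim follows from (A.1), (A.3), $\sum_ib_i=q$ and $\sqrt\omega=q^{-K-4}$. □

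**Proof of Lemma 4.2.** We recall the random partition at scale $\Delta$ from [3, 7]. Draw a radius uniformly from $[\Delta/4,\Delta/2]$ and a uniform ordering of the players. Assign every player to the first player in the ordering that lies within this radius in $d_X$. The blocks have diameter at most $\Delta$.

A set $T$ is split only if the first ball that meets $T$ does not cover it. For the center that is $n$-th closest to $T$, this requires the radius to lie in an interval of length $\mathrm{diam}(T)$. It also requires this center to precede the $n-1$ closer ones. Summing over $n$, the set $T$ is split with probability at most $C\lambda\,\mathrm{diam}(T)/\Delta$.

Let $\ell_*=\lceil(K+4)\log_2q\rceil$ and $\mathcal P_0=\{\mathcal Q\}$. For $1\le\ell\le\ell_*$, let $\mathcal P_\ell$ be the common refinement of $\mathcal P_{\ell-1}$ and a random partition at scale $2^{-\ell}$. Then $\mathbb E[h(\mathcal P_\ell)]\le C\lambda2^\ell W(X)$. Let $\mathcal P_{\ell_*+1}$ consist of the singletons.

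For $B\in\mathcal P_\ell$, let $B^+$ be the block of $\mathcal P_{\ell-1}$ containing it. Apply Lemma 4.1 independently to each level. With the unit vectors $\mathbf e_j$, set

$$
Y=\nu(\mathcal Q)\,\mathbf e_1+\sum_{\ell=1}^{\ell_*+1}\sum_{B\in\mathcal P_\ell}\widehat\Phi_{\ell,B}\,\big(\mathbf e_{\min B}-\mathbf e_{\min B^+}\big).
$$

If each $\widehat\Phi_{\ell,B}$ is replaced by $\phi(B)$, this expression telescopes to $\phi$. So $Y$ is unbiased given the partitions. The bounds on its cost and norm follow from Lemma 4.1.

Write $X$ as the Gram matrix of vectors $\xi_1,\dots,\xi_q$. Then $(Y-\phi)^\top X(Y-\phi)=\|\sum_j(Y_j-\phi_j)\xi_j\|_2^2$, and $\|\xi_{\min B}-\xi_{\min B^+}\|_2^2\le2^{1-\ell}$ on level $\ell$. Applying Lemma 4.1 coordinatewise gives

$$
M\,\mathbb E\big[(Y-\phi)^\top X(Y-\phi)\big]\le\sum_{\ell=1}^{\ell_*+1}2^{1-\ell}\Big(Cq\lambda^{18}\,\mathbb E[h(\mathcal P_\ell)]+q^{-K}\Big).
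$$

The terms $q^{-K}$ sum to at most $2q^{-K}$. The other terms contribute at most $Cq\lambda^{20}W(X)$ for $\ell\le\ell_*$. By (2.3), the last level contributes at most $q^{-K}$. □

**Proof of Lemma 4.3.** For each $i$, order the players $j>i$ by increasing $d_X(i,j)$, breaking ties by index. Let $J_{ij}$ be the set of those that precede $j$. Assign each $T$ with $|T|\ge2$ to the pair $(i,j)$, where $i=\min T$ and $j$ is the last element of $T\setminus\{i\}$ in this order. Let $H_{ij}$ be the total weight $w_T$ assigned to $(i,j)$.

The triangle inequality gives $d_X(i,j)\ge\mathrm{diam}(T)/2$. If $A$ separates $i$ and $j$, then it splits $T$. This proves both inequalities.

The sets assigned to $(i,j)$ are exactly those with $\{i,j\}\subseteq T\subseteq\{i,j\}\cup J_{ij}$. By (2.1),

$$
H_{ij}=\int_0^1\sigma_t^2\,\mathbb E_t\Big[\big(\mathbb E_t[\Delta_i\Delta_j\nu\mid S\cap J_{ij}]\big)^2\Big]dt .
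$$

Draw $t$ uniformly. Draw $S$ and $S'$ from the law $\mathbb E_t$ so that they agree on $J_{ij}$ and are independent elsewhere. Then $\widehat H_{ij}=\sigma_t^2\,\Delta_i\Delta_j\nu(S)\,\Delta_i\Delta_j\nu(S')$ has the required properties. □

**Proof of Theorem 3.1.** We use the three lemmas with $K'=K+4$ in place of $K$. A round costs at most $C\lambda M$ evaluations. Half of the budget thus pays for $n_*\ge m/(C\lambda M)$ rounds.

We need the following regret bound; see Orabona [17, Section 4.2]. Let $g_n=\langle\Gamma_n,\cdot\rangle$ be any sequence of linear functions on a compact convex set of diameter at most $D$. Projected gradient ascent with step sizes $D\,(2\sum_{s\le n}\|\Gamma_s\|^2)^{-1/2}$, and no step while this sum is zero, satisfies
$$\sum_n\big(g_n(X)-g_n(X_n)\big)\le D\Big(2\sum_n\|\Gamma_n\|^2\Big)^{1/2}$$
for every $X$ in the set. We use these step sizes on $\mathcal X$ with $D=2q$. For the functions (4.4), the right-hand side is at most $q^C\sqrt{n_*}$.

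Let $\mathcal F_n$ be the history before round $n$, and fix $A$. Lemmas 4.2 and 4.3 give

$$
\mathbb E[g_n(X_n)\mid\mathcal F_n]\le\frac{3q^{-K'}}M,\qquad
\mathbb E[g_n(\mathbf 1_A\mathbf 1_A^\top)\mid\mathcal F_n]\ge\mathrm{Var}(Y_n(A)\mid\mathcal F_n)-\frac{2\alpha_0}Mh(A).
$$

The vectors $Y_n-\phi$ are martingale differences. So the average $\bar Y$ of the $Y_n$ is unbiased, and the regret bound yields

$$
\mathrm{Var}(\bar Y(A))=\frac1{n_*^2}\sum_n\mathbb E\,\mathrm{Var}(Y_n(A)\mid\mathcal F_n)\le\frac1{n_*}\Big(\frac{2\alpha_0h(A)+3q^{-K'}}M+\frac{q^C}{\sqrt{n_*}}\Big).
$$

If $m$ exceeds a sufficiently large power of $q$, it follows that

$$
m\,\mathrm{Var}(\bar Y(A))\le Cq\lambda^{21}h(A)+q^{1-K'}\qquad\text{for all }A. \tag{A.6}
$$

The other half of the budget is spent on two further independent experiments.

First, for each pair $i<j$, draw $n_0=\lfloor m/(8q^2)\rfloor$ independent values $\Delta_i\Delta_j\nu(S)$, each with a uniform $t$ and with $S$ drawn from $\mathbb E_t$. Join $i$ and $j$ if one of these values is non-zero. Let $\mathcal P$ be the partition into connected components. If $\pi_{ij}$ is the probability of a non-zero value, then $\sum_{T\ni i,j}w_T\le4\pi_{ij}$ by (2.3). Consequently,

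$$
\mathbb E\sum_{B\in\mathcal P}h(B)\le8\sum_{i<j}\pi_{ij}(1-\pi_{ij})^{n_0}\le\frac{4q^2}{n_0}. \tag{A.7}
$$

Second, let $\bar\Pi$ be the average of $\lfloor m/(4q)\rfloor$ copies of $\Pi$. The final estimate is

$$
\widehat\phi=\bar Y+\sum_{B\in\mathcal P}\big(\bar\Pi(B)-\bar Y(B)\big)\,\mathbf e_{\min B}.
$$

It is unbiased, because $\mathcal P$, $\bar Y$ and $\bar\Pi$ are independent. If $h(A)=0$, then $\Delta_i\Delta_j\nu\equiv0$ for all $i\in A$ and $j\notin A$. So $A$ is a union of blocks of $\mathcal P$, and $\widehat\phi(A)=\bar\Pi(A)=\phi(A)$ by Proposition 2.1.

For general $A$, Cauchy–Schwarz, Proposition 2.1, (A.6) and (A.7) give

$$
m\,\mathbb E\big[(\widehat\phi(A)-\bar Y(A))^2\big]\le q\,\mathbb E\sum_{B\in\mathcal P}\big(Cq^2h(B)+q^{1-K'}\big)\le\frac{Cq^5}{n_0}+q^{3-K'}.
$$

This is at most $2q^{-K-1}$ for $m\ge q^C$. Together with (A.6), it proves (3.1). □

**Proof of Corollary 3.2.** Part (a) follows from the lower bound in Proposition 2.1, and part (c) from Remark 2.2. For (b), let $A$ be a uniformly random union of blocks of $\mathcal P$. Then $h(A)\le h(\mathcal P)$, and every $x\in\mathbb R^q$ satisfies

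$$
\mathbb E_A[x(A)^2]\ge\tfrac14\sum_{B\in\mathcal P}x(B)^2. \tag{A.8}
$$

Apply this to $x=\widehat\phi-\phi$ and average (3.1) over $A$. □

**Proof of Proposition 3.3.** We average (3.1) over Gaussian games. Given the transcript of an adaptive estimator, such a game is Gaussian, with the covariance it would have if the evaluated coalitions had been fixed in advance. In this proof, $c'$ and $C$ denote positive absolute constants, and $c$ is chosen small at the end.

Let $\mathcal W=\{S:q/3\le|S|\le2q/3\}$. The sum $\sum_{\mathcal W}\gamma(S)$ lies between two positive constants, and $\max_{\mathcal W}\gamma(S)\le e^{-c'q}$. Let $\xi(S)$ be independent standard normal variables on $\mathcal W$, and zero elsewhere. By (1.1), every group credit of the game $\xi$ has variance at most $e^{-c'q}$. This is at most $1/m$, so it does not affect the bounds below.

(a) Let $u(S)=1_{\mathcal W}(S)\,\mathrm{sign}(|S\cap A|-|S||A|/q)$. Take $\nu=\vartheta u+\xi$, with an independent $\vartheta\sim\mathcal N(0,1/m)$. On each size in $\mathcal W$, the hypergeometric variable $|S\cap A|$ has mean absolute deviation at least $c'\sqrt q$. By (1.1), the credit of $A$ in the game $u$ is thus at least $c'\sqrt q$.

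Each evaluation adds at most one to the posterior precision of $\vartheta$. So its posterior variance is at least $1/(2m)$, and the left-hand side of (3.1) is at least $c'q$ on average. On the other hand, $\mathbb E[h(A)]\le C$ by (2.2), and $\mathbb E\|\nu\|^2\le Cq$. This proves (a).

(b) Condition on the set $\mathcal S$ of evaluated coalitions, and add $\emptyset$ and $\mathcal Q$ to it. Draw $A$ uniformly from all subsets of $\mathcal Q$. Set $D=3\log_2(m+2)\le q/15$. By a union bound, with probability at least $1/2$, any two members of $\mathcal S$ that agree on $A$, or on its complement, differ in at most $D$ players. Take

$$
\nu(S)=q\,g_1(S\cap A)+q\,g_2(S\setminus A)+\xi(S),
$$

where $g_1(\emptyset)=g_2(\emptyset)=0$ and all other values of $g_1$ and $g_2$ are independent standard normal. Then $\mathbb E[h(A)]\le C$ by (2.2), and $\mathbb E\|\nu\|^2\le Cq^3$. Up to the contribution of $\xi$, we have $\phi(A)=q\,g_1(A)$.

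Suppose that $A$ has the above property. Let $\zeta(s)$ be $0$ for $s\le2q/5$, be $1$ for $s\ge3q/5$, and be linear in between. For each set $U$ of the form $S\cap A$ with $S\in\mathcal S$, choose one such $S$ and put $f_1(U)=\zeta(|S|)$. Define $f_2$ in the same way on the sets $S\setminus A$, with $-\zeta$ in place of $\zeta$. Both functions are zero elsewhere.

Then $f_1(\emptyset)=f_2(\emptyset)=0$ and $f_1(A)=1$. For $S\in\mathcal S$, the sum $f(S)=f_1(S\cap A)+f_2(S\setminus A)$ satisfies $|f(S)|\le10D/q$, and it vanishes outside $\mathcal W$.

Shift the standard normal vector $(g_1,g_2,\xi)$ by $(f_1/q,\ f_2/q,\ -f1_{\mathcal S})$. This changes no observation, and it increases $q\,g_1(A)$ by one. The shift has squared length at most $CmD^2/q^2$. The Gaussian component in its direction is independent of the observations, so $q\,g_1(A)$ has posterior variance at least $q^2/(CmD^2)$, even given $A$. Averaging (3.1) gives $c'q^2/D^2\le C\alpha+C$, which proves (b).

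(c) Let $n=\lceil2m/(q-1)\rceil$ and $b=\lfloor q/n\rfloor\ge c'\sqrt q$. For $1\le l\le n$, let $\eta_l(s)=\sin^2(\pi s/b)$ on $(l-1)b\le s\le lb$, and zero elsewhere. Let $a_1,\dots,a_n$ be independent standard normal vectors in $\{x\in\mathbb R^q:x(\mathcal Q)=0\}$. Take $\nu(S)=\sum_l\eta_l(|S|)\,a_l(S)$. By (1.1),
$$\phi=\frac b{2(q-1)}\sum_la_l .$$

An evaluation reveals at most one linear form of one $a_l$. The posterior covariance of $\sum_la_l$ thus has trace at least $n(q-1)-m\ge m$. By (A.8), for a uniformly random $A$, the left-hand side of (3.1) is at least $c'm^2/n^2\ge c'q^2$ on average.

The first and second differences of $\eta_l$ are $O(1/b)$ and $O(1/b^2)$, respectively. Hence, $\mathbb E[(\Delta_i\Delta_j\nu(S))^2]\le C(q/b^4+1/b^2)\le C/b^2$, and (2.3) gives $\mathbb E[h(A)]\le Cn^2$. Also, $\mathbb E\|\nu\|^2\le nq^2\le Cq^3$. We obtain $c'q^2\le C\alpha n^2+C$, which proves (c). □
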